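\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pex}{\mathrm{Pr}_{\mathrm{exit}}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Tr}{Tr}

\title{Asymptotically minimax safety certificates for linear systems with covariance-bounded noise via convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

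\begin{document}
\maketitle

\begin{abstract}
We co-design control barrier functions and feedback laws that keep a discrete-time linear system in a bounded polytope, knowing only that the additive noise has zero conditional mean and bounded conditional covariance. Fochesato, Wang, Papachristodoulou and Goulart gave a semidefinite program for quadratic barriers and linear feedback. We give two semidefinite programs with non-quadratic barriers, and prove converse bounds that hold for every deterministic causal controller. The first program needs no assumption on the system matrices. Its bound on the exit probability is minimax up to any prescribed factor above one, once the optimal risk times the logarithm of the number of constraints is small enough relative to an interior margin. The second, for controllable systems, does not depend on the horizon. Its time-invariant barrier approaches the optimal exit rate for small noise. For fixed accuracy and noise dimension, the programs have size polynomial in the system dimensions, the number of facets, and the horizon or a settling time, respectively. Examples show that the earlier bound can lose a factor proportional to the state dimension, and linear feedback a factor proportional to the noise dimension.
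\end{abstract}

\section{Introduction}

A controller for a vehicle, a robot or a power converter is usually accepted only with evidence that the state will respect its operating limits. Under unbounded disturbances, that evidence is a bound on the probability of a violation during the task. A loose bound may reject a plant that could be operated safely, and the designer then cannot tell whether the plant or the method is at fault.

Let a linear system be driven by noise of which only the mean and a covariance bound are known, and let $\cS$ be a polytope of admissible states. We ask two questions: (i) how small can \emph{any} controller make the worst-case probability of leaving $\cS$ within $T$ steps, and (ii) can convex optimization produce a controller and a certificate for that value?

Control barrier functions (CBFs) bound this probability through a supermartingale. Fochesato, Wang, Papachristodoulou and Goulart \cite[Theorem~3.7]{FWPG} obtain a quadratic CBF and a linear feedback from a single semidefinite program (SDP). Their condition is sufficient, and does not say how far the bound is from the best possible. We improve that theorem with designs that answer both questions to leading order in the noise.

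\subsection{Related works}

Supermartingale certificates go back to Kushner \cite{Kushner}; see \cite{PJP,Cosner23} for their use as barriers. Sharper bounds are available when the noise is Gaussian or the barrier increments are bounded \cite{ST,Cosner24}. These use quantitative tail information, which enters neither \cite[Theorem~3.7]{FWPG} nor our results.

With two known moments, a single random vector is handled by multivariate Chebyshev inequalities \cite{MO,VBC} and by the theory of ambiguous joint chance constraints \cite{ZKR,HRKW}. In control, such tools give linear feedback with stationary or per-step guarantees \cite{VP,HZ}. Loureiro and Cunis \cite{LC} bound joint-in-time probabilities when the moment uncertainty is confined to the initial state. Yang \cite{Yang} characterizes the exact minimax safety probability by dynamic programming, which requires a semi-infinite program at every state. We know of no earlier design for this problem that has size polynomial in the state dimension and comes with a matching converse.

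Several of our ingredients are classical. These are the duality between moment problems and ellipsoids \cite{MO,VBC}, the principle that heavy-tailed deviations come from one large jump \cite{Nagaev}, and the fact that the variance of the norm of a sum has a dimension-free bound even when its mean does not \cite{deAcosta}. We also use log-sum-exp smoothing \cite{Nesterov}, barriers defined by a planning problem \cite{WZ}, and the averaging argument for steady-state optimality in convex control \cite{AAR}.

\subsection{Contributions and Outline}

Section~\ref{sec:setup} defines the minimax exit probability $\alpha^\star$ for a bounded polytope with $q$ facets, deterministic causal controllers, and martingale-difference noise with bounded covariance. Section~\ref{sec:main} contains two designs.
\begin{itemize}
\item For arbitrary $(A,B)$, we identify a deterministic convex program whose value $\Psi$ satisfies $\alpha^\star/\Psi\to1$ whenever $\Psi\log(qT)/\sigma\to0$. Here $\sigma$ is the relative slack of some noise-free trajectory. The convergence is uniform in the system matrices and dimensions. An SDP and an explicit concave CBF certify this value to any prescribed accuracy (Theorems~\ref{th:cert} and~\ref{th:opt}). Neither the logarithm nor the margin can be dropped (Proposition~\ref{prop:sharp}).
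\item For controllable $(A,B)$, an SDP independent of $T$ gives a time-invariant CBF. Its exit rate is nearly optimal when the noise is small, in a sense that does not involve $T$ (Theorems~\ref{th:stat} and~\ref{th:rate}). For long horizons with small total risk, restricting the noise to be i.i.d.\ lowers the optimal risk by a factor of at most about $27/4$.
\end{itemize}
These gains have a price. The feedback solves a smooth convex program online, and near-optimal accuracy needs an SDP of size exponential in the noise dimension. For large noise our bounds may be void where that of \cite{FWPG} is not. Section~\ref{sec:ext} gives extensions, Section~\ref{sec:ex} quantifies the improvement, and Section~\ref{sec:concl} concludes.

\subsection{Notation and Basic Preliminaries}

We write $a_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\Ball$ for the closed unit ball of $\R^d$. For a symmetric matrix $M\succ0$,
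\[
\Tr M^{-2}=\min\Big\{\|Z\|_F^2:\begin{bmatrix}Z&I\\ I&M\end{bmatrix}\succeq0\Big\},
\]
so this function is convex and SDP-representable. For a bounded set $K\subset\R^d$ containing $0$, let
\[
\Gamma(K)=\inf\{\Tr M^{-2}: M\succ0,\ M\Ball\subseteq K\}\in(0,\infty].
\]

\begin{lemma}[Ville's inequality \cite{Ville}]\label{lem:ville}
A nonnegative supermartingale $(X_t)$ satisfies $\Pr(\sup_tX_t\ge1)\le\E X_0$.
\end{lemma}

\section{Problem setup}\label{sec:setup}

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_t\in\R^n,\ u_t\in\R^m,\ w_t\in\R^d,
\end{equation}
with $x_0$ known. Let $\cF_t$ be the $\sigma$-field generated by $w_0,\dots,w_{t-1}$. The following assumptions hold throughout.

\begin{assumption}[Disturbance model]\label{ass:noise}
$D$ has full column rank $d\ge1$, and $\E[w_t\mid\cF_t]=0$ and $\E[w_tw_t^\top\mid\cF_t]\preceq I$ for all $t$.
\end{assumption}

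A covariance bound $\Sigma$ reduces to this case on replacing $D$ by a full-column-rank factor of $D\Sigma D^\top$. Thus the i.i.d.\ noise of \cite{FWPG} is covered.

\begin{assumption}[Safe set]
The set $\cS=\{x:s_j(x)\ge0,\ j=1,\dots,q\}$, with $s_j(x)=1+a_j^\top x$, is bounded and contains $x_0$.
\end{assumption}

We put $\ell=\max_j\max_{x\in\cS}s_j(x)\ge1$. If $\cS=-\cS$, then $\ell\le2$.

\subsection{Safety description}

A \emph{causal controller} is a sequence of deterministic Borel maps $u_t=\pi_t(x_0,\dots,x_t)$. Its exit probability is $\Pex(T,x_0)=\Pr(x_t\notin\cS\text{ for some }t\le T)$.

\begin{definition}[Minimax risk]
$\alpha^\star(T,x_0)=\inf_\pi\sup_w\Pex(T,x_0)$, where $\pi$ ranges over causal controllers and $w$ over the processes allowed by Assumption~\ref{ass:noise}.
\end{definition}

A \emph{path} is a noise-free trajectory, that is, a sequence with $z_{k+1}-Az_k\in\operatorname{range}B$. It is \emph{safe} if it lies in $\cS$. Let $\cC_k$ be the polytope of initial states of safe paths with $k$ steps. Then $\cC=\bigcap_k\cC_k$ is the maximal controlled invariant subset of $\cS$. The condition $x\in\cC_k$ is linear once the path is included among the variables.

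\subsection{Problem formulation}

\textbf{Problem.} Use convex optimization to find a CBF and a controller whose certified exit probability is within a factor close to one of $\alpha^\star$.

For comparison, \cite{FWPG} takes $b(x)=1-x^\top\Omega^{-1}x$ and $u=Kx$. Its constraints imply
\begin{equation}\label{eq:old}
(A+BK)^\top\Omega^{-1}(A+BK)\preceq\Omega^{-1},\qquad a_j^\top\Omega a_j\le1,\qquad \Tr(D^\top\Omega^{-1}D)\le\psi<1.
\end{equation}
Here we read its noise constraint as the trace inequality used in its proof; the printed matrix inequality bounds only the largest eigenvalue. The resulting bound on $\Pex$ is $1-b(x_0)(1-\psi)^T$ in one parameter range, and is at least $1-(1-\psi)^T$ in both ranges.

\section{Co-design of CBFs and state feedback controllers}\label{sec:main}

For small noise, the worst disturbance is essentially one rare jump from which no recovery is possible. We therefore inscribe an ellipsoid in the set of recoverable \emph{disturbances}, and impose no ellipsoidal shape on the state. Two lemmas turn this idea into bounds. The first controls the accumulation of smaller disturbances. All proofs are in the Appendix.

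\begin{lemma}[One-step estimate]\label{lem:step}
Let $\cL\subseteq\R^n\times\R^N$ be a linear subspace, let $\kappa>0$, and suppose that
\[
W(h)=\min\Big\{\kappa^{-1}\log\textstyle\sum_{i}e^{\kappa y_i}:(h,y)\in\cL\Big\}
\]
is attained for every $h$. Let $M\succ0$ and $\chi\ge1$. Suppose that for each $\xi\in\Ball$ there is $(DM\xi,\eta)\in\cL$ with $\eta\in[-\chi,1]^N$. Put $\psi=\Tr M^{-2}$ and $\Delta=\kappa(2\chi-1)\psi/2$. If $\E w=0$ and $\E ww^\top\preceq I$, then for all $h$ and $c$,
\[
\E\big(W(h+Dw)-c-\Delta\big)_+^2\le\big(W(h)-c\big)_+^2+\psi.
\]
\end{lemma}

The curvature of $W$ only shifts the level $c$, and the coefficient of $\psi$ is exactly one. The second lemma shows that the disturbance can achieve this coefficient.

\begin{lemma}[Rare jumps]\label{lem:jump}
Let $K\subset\R^d$ be bounded with $0\in K$. Let $0<p<\Gamma(K)$ and $p\le\delta<1$. There is a finitely supported law with $\E w=0$ and $\E ww^\top\preceq I$ such that
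\[
\Pr(w\notin K)\ge(1-\delta)p,\qquad \Pr(w\ne0)\le p/\delta.
\]
\end{lemma}

Both designs use a set $\Xi$ and a number $\varrho\ge1$ with $\Ball\subseteq\operatorname{conv}\Xi\subseteq\varrho\Ball$. They are SDPs when $\Xi$ is finite. For $d=1$, the choice $\Xi=\{\pm1\}$ gives $\varrho=1$. In general, a scaled $\sqrt\eps$-net of the sphere gives $\varrho\le1+\eps$ with $|\Xi|\le(9/\eps)^{d/2}$, for $\eps\le1$. The theorems also allow $\Xi=\Ball$ and $\varrho=1$.

\subsection{Design for finite-horizon safety}\label{sec:finite}

Fix $\chi\ge1$ and consider the jointly convex program
\begin{subequations}\label{eq:sdp}
\begin{align}
\min\ &\textstyle\sum_{t=1}^T\Tr M_t^{-2}\\
\text{s.t. }&\bar x_0=x_0,\quad \bar x_t=A\bar x_{t-1}+B\bar u_{t-1},\quad M_t\succ0,\\
&\bar x_t+DM_t\xi\in\cC_{T-t},\quad \xi\in\Xi,\label{eq:rec}\\
&(1+\chi)s_j(\bar x_t)\ge\ell,\quad j=1,\dots,q,\label{eq:slack}
\end{align}
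\end{subequations}
with constraints for $t=1,\dots,T$. Besides $T$ matrix blocks of order $2d$, it has $O(|\Xi|T^2(n+m+q))$ scalar variables and linear constraints.

Given a feasible point, let $\psi_t=\Tr M_t^{-2}$, take any $v\ge\sum_t\psi_t$, and set
\[
\gamma=\sqrt{2(2\chi-1)\,v\log(qT)},\qquad \kappa=\frac{2\log(qT)}{\gamma},\qquad c_t=\frac\gamma2\Big(1+\frac1v\sum_{k=1}^t\psi_k\Big).
\]
The barrier and the controller are
\begin{subequations}\label{eq:design}
\begin{align}
V_t(x)&=\min\ \frac1\kappa\log\sum_{k=\max\{t,1\}}^T\ \sum_{j=1}^q\exp\Big(\kappa-\kappa\frac{s_j(z_k)}{s_j(\bar x_k)}\Big),\label{eq:V}\\
b_t(x)&=1-\frac{(V_t(x)-c_t)_+^2+\sum_{k>t}\psi_k}{(1-\gamma)^2},\\
u_t(x)&\in\arg\min_uV_{t+1}(Ax+Bu).\label{eq:u}
\end{align}
\end{subequations}
The minimum in \eqref{eq:V} is over all paths $z_t=x,\dots,z_T$, safe or not. Since $\cS$ is bounded, the objective is coercive in the planned states, so the minima are attained. We always take the minimizing input of least norm, which is a Borel function of $x$. Each $V_t$ is convex, so each $b_t$ is concave.

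\begin{theorem}\label{th:cert}
Take a feasible point of \eqref{eq:sdp} with $\gamma<1$ and apply \eqref{eq:u}. For every disturbance satisfying Assumption~\ref{ass:noise}:
\begin{enumerate}
\item $\E[b_{t+1}(x_{t+1})\mid\cF_t]\ge b_t(x_t)$ for $0\le t<T$, and $b_t<0$ outside $\cS$ for $1\le t\le T$;
\item $\Pex(T,x_0)\le(1-\gamma)^{-2}\sum_{t=1}^T\psi_t$.
\end{enumerate}
\end{theorem}

To assess this bound, let $\Psi=\Psi(T,x_0)$ be the value of \eqref{eq:sdp} with $\Xi=\Ball$ and without \eqref{eq:slack}, and let $\Psi=\infty$ if that program is infeasible. We say that $x_0$ has \emph{margin} $\sigma>0$ if some path from $x_0$ satisfies $s_j(z_t)\ge\sigma\ell$ for all $j$ and $1\le t\le T$. For instance, the origin has margin $1/\ell$.

\begin{theorem}\label{th:opt}
The following hold for arbitrary $A$ and $B$.
\begin{enumerate}
\item Let $p=\min\{\Psi,1/4\}$. For every causal controller, the supremum of $\Pex(T,x_0)$ over independent, finitely supported disturbances satisfying Assumption~\ref{ass:noise} is at least $p(1-\sqrt p)^2$.
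\item Suppose that $x_0$ has margin $\sigma$, that $0<\eps<1/2$, and that
\begin{equation}\label{eq:small}
4\varrho^2\,\Psi\log(qT)\le\sigma\eps^3.
\end{equation}
Then \eqref{eq:sdp} with $\chi=1/(\eps\sigma)-1$ has a solution. With $v$ equal to its value, Theorem~\ref{th:cert} certifies $\Pex(T,x_0)\le\varrho^2\Psi/(1-2\eps)^2$.
\end{enumerate}
In particular, under the hypotheses of part 2,
\[
(1-\sqrt\Psi)^2\,\Psi\ \le\ \alpha^\star(T,x_0)\ \le\ (1-2\eps)^{-2}\,\Psi.
\]
\end{theorem}

By part 1, $\alpha^\star<1/16$ implies $\Psi\le4\alpha^\star$. Hence \eqref{eq:small} holds whenever the optimal risk is small enough. Also, $\Psi$ is convex in $x_0$, so its maximum over a polytope of initial states is attained at a vertex.

In the symmetric case, the controller can be implemented without solving \eqref{eq:sdp}.

\begin{corollary}\label{cor:sym}
Let $\cS=-\cS$ and $x_0=0$, and choose $v>0$ with $\gamma=\sqrt{2v\log(qT)}<1$. The controller \eqref{eq:u} with $\bar x_t\equiv0$ and $\chi=1$ depends only on $A$, $B$, $\cS$, $T$ and $v$. It satisfies $\Pex(T,0)\le\Psi/(1-\gamma)^2$ for every $d$ and $D$ such that $\Psi\le v$.
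\end{corollary}

The constant $2$ in this corollary is optimal, and the margin in \eqref{eq:small} is needed.

\begin{proposition}\label{prop:sharp}
There are two families of instances, indexed by $T\to\infty$, with $d=1$, $x_0=0$ and $\alpha^\star=1$, such that:
\begin{enumerate}
\item in the first, $\cS=-\cS$, $\Psi\to0$ and $2\Psi\log(qT)\to1$;
\item in the second, $n=4$, $q=7$, $\Psi\le9/T$, and $x_0$ has margin $1/(2T+2)$.
\end{enumerate}
\end{proposition}

\subsection{Design for arbitrarily long horizons}\label{sec:stat}

We now seek a time-invariant barrier, as in \cite{FWPG}, and no longer require the total risk to be small. In this subsection $(A,B)$ is controllable. Fix integers $R\ge n$ and $H\ge2$, fix $\chi\ge1$, and let $\lambda=1-1/H$. A \emph{return} is a sequence $h_0,\dots,h_R$ satisfying
\[
\lambda h_{k+1}=Ah_k+Bg_k\quad(0\le k<R),\qquad h_R=0,
\]
for some inputs $g_k$. Consider the jointly convex program
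\begin{subequations}\label{eq:sdp2}
\begin{align}
\min\ &\Tr M^{-2}\\
\text{s.t. }&\bar x=A\bar x+B\bar u,\quad M\succ0,\quad (1+\chi)s_j(\bar x)\ge\ell\quad(j=1,\dots,q),\\
&h^\xi\text{ is a return},\quad h^\xi_0=DM\xi,\quad \bar x+h_k^\xi\in\cS\quad(\xi\in\Xi,\ 0\le k<R).
\end{align}
\end{subequations}
It has one matrix block and $O(|\Xi|R(n+m+q))$ scalar variables and linear constraints. Given a feasible point, put $\psi=\Tr M^{-2}$, $N=q(H+R)$ and
\[
\gamma=\sqrt{2(2\chi-1)H\psi\,(1+\log N)},\qquad \kappa=\frac{2(1+\log N)}\gamma,\qquad \beta=\frac{\psi}{(1-\gamma)^2}.
\]
Define
\begin{equation}\label{eq:design2}
V(x)=\min\frac1\kappa\log\Big(qH+\sum_{k=0}^{R-1}\sum_{j=1}^q e^{-\kappa a_j^\top h_k/s_j(\bar x)}\Big),\qquad b(x)=1-\frac{(V(x)-\gamma)_+^2}{(1-\gamma)^2},
\end{equation}
where the minimum is over returns with $h_0=x-\bar x$. The feedback is $u(x)=\bar u+g_0$, where $g_0$ is the first input of a minimizer.

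\begin{theorem}\label{th:stat}
Let $(A,B)$ be controllable, take a feasible point of \eqref{eq:sdp2} with $\gamma\le1/2$, and apply $u(x)$. For every disturbance satisfying Assumption~\ref{ass:noise}:
\begin{enumerate}
\item $b$ is concave, $\{b\ge0\}\subseteq\cS$, and $\E[b(x_{t+1})\mid\cF_t]\ge(1-\beta)b(x_t)$;
\item for every $T$ and every $x_0$ with $b(x_0)>0$,
\[
\Pex(T,x_0)\le\min\Big\{1-b(x_0)(1-\beta)^T,\ \ 1-(1-\beta)^T+\frac{8H\beta}{b(x_0)^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

The first bound has the same form as that of \cite{FWPG}. In the second, the cost of starting away from the equilibrium vanishes with the noise. We next show that $\beta$ can be brought close to the optimal rate, which is
\begin{equation}\label{eq:psistar}
\psi^\star=\min\{\Tr M^{-2}: M\succ0,\ \bar x=A\bar x+B\bar u,\ \bar x+DM\Ball\subseteq\cC\}.
\end{equation}
This is finite because, by controllability, $\cC$ contains a neighbourhood of the origin.

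\begin{definition}[Settling time]
An integer $\tau\ge n$ is a settling time if, for every safe path $z_0,\dots,z_\tau$, there are safe paths with $\tau$ steps from $z_0/2$ to $0$ and from $0$ to $z_\tau/2$.
\end{definition}

\begin{lemma}\label{lem:glue}
A controllable pair has a settling time $\tau$. If $k\ge1$ and $z_0,\dots,z_{k\tau}$ is a safe path, then there are safe paths with $k\tau$ steps from $(1-2^{-k})z_0$ to $0$ and from $0$ to $(1-2^{-k})z_{k\tau}$.
\end{lemma}

\begin{theorem}\label{th:rate}
Let $(A,B)$ be controllable with settling time $\tau$. Take $\eps\in\{1/8,1/16,1/32,\dots\}$ and set $R=2\tau\log_2(1/\eps)$, $H=R/\eps$ and $\chi=\ell/\eps-1$. Assume that
\begin{equation}\label{eq:small2}
8\varrho^2\ell H\psi^\star\log(4qH)\le\eps^3.
\end{equation}
\begin{enumerate}
\item Program \eqref{eq:sdp2} has a solution. Every solution has $\gamma\le\eps$ and $\beta\le\varrho^2(1-\eps)^{-6}\psi^\star$, and satisfies $b\ge\eps/2$ on a translate of $(1-\eps)^3\cC$.
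\item For every $x_0$ and every $T\ge H$,
\[
\alpha^\star(T,x_0)\ge1-\exp\big(-(1-\eps)^7\psi^\star(T-H)\big).
\]
\item If $H\le T\le\eps^2/\psi^\star$, then for every causal controller the supremum of $\Pex(T,x_0)$ over i.i.d., finitely supported disturbances satisfying Assumption~\ref{ass:noise} is at least $\frac4{27}(1-\eps)^7\,T\psi^\star$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:small2} does not involve $T$. Scaling $D$ scales $\psi^\star$ quadratically and leaves $\tau$ unchanged, so the condition holds for all sufficiently small noise. One barrier then has both a nearly optimal rate and a nearly maximal certified region.

\begin{remark}[On the noise model of \cite{FWPG}]
The laws in part 3 are sub-Gaussian, being finitely supported. Their covariance can be raised to exactly $I$ by moving an arbitrarily small mass from the origin to distant symmetric atoms. Part 3 therefore holds within the noise class of \cite{FWPG}.
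\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Dealing with input constraints}

Let $\mathcal U$ be a bounded polytope with the origin in its interior. Append the previous input to the state and use the safe set $\cS\times\mathcal U$. Section~\ref{sec:finite} then bounds the probability of violating either constraint. Section~\ref{sec:stat} applies if $(A,B)$ is controllable and $A$ is invertible, since the augmented pair then passes the Hautus test.

\subsection{Dealing with many disturbance channels}

The choice $\Xi=\{\pm\sqrt d\,e_i\}$ has only $2d$ points and costs the factor $\varrho^2=d$. Another option of polynomial size is to replace \eqref{eq:rec} by
\[
\Phi_{t,t}=DM_t,\qquad \Phi_{t,k+1}=A\Phi_{t,k}+BU_{t,k},\qquad \|\Phi_{t,k}^\top a_j\|\le s_j(\bar x_k)\quad(t\le k\le T).
\]
These conditions imply \eqref{eq:rec} for all $\xi\in\Ball$, so Theorem~\ref{th:cert} applies. Suppose $x_0=0$ and $1+\chi\ge\ell$. Any solution of \eqref{eq:old} then gives a feasible point with objective at most $T\psi$: take $\bar x_t=0$, $M_t=(D^\top\Omega^{-1}D)^{-1/2}$ and $U_{t,k}=K\Phi_{t,k}$. So this version is already no worse than \cite{FWPG} to leading order at the origin.

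\subsection{Safety filters}

The proofs of Theorems~\ref{th:cert} and~\ref{th:stat} use the input only through the respective inequalities
\begin{align}
V_{t+1}(Ax+Bu)&\le\max\{V_t(x),c_t\},\label{eq:filter1}\\
V(Ax+Bu)&\le\lambda\max\{V(x),\gamma\}+\gamma/(2H).\label{eq:filter2}
\end{align}
Each defines a nonempty closed convex set of inputs. Projecting a nominal input onto this set preserves the corresponding guarantee.

\section{Examples}\label{sec:ex}

\subsubsection*{Example 1 - Delay line}

Let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, $B=0$, $D=\varsigma e_1$ and $x_0=0$. If $\cS=-\cS$ and every $e_i$ lies on the boundary of $\cS$, then the best choice is $M_t=1/\varsigma$, and $\Psi=T\varsigma^2$.

Let the $a_j$ be the rows of an $n\times n$ Hadamard matrix and their negatives, so that $q=2n$. Corollary~\ref{cor:sym} certifies $(1+o(1))T\varsigma^2$ as $\varsigma\to0$. Now let $\Omega$ satisfy \eqref{eq:old} and put $P=\Omega^{-1}$. Averaging the facet constraints gives $\Tr\Omega\le1$, and $A^\top PA\preceq P$ gives $P_{ii}\le P_{11}$. Hence
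\[
1\ge\textstyle\sum_i\Omega_{ii}\ge\sum_i1/P_{ii}\ge n/P_{11}.
\]
So $\psi\ge n\varsigma^2$, and the bound of \cite{FWPG} is asymptotically at least $n$ times too large.

For $n=T=256$ and $T\varsigma^2=0.01$, our results give $0.0081\le\alpha^\star\le0.038$. The bound of \cite{FWPG} is at least $1-0.99^{256}>0.92$. Summing Chebyshev bounds over time gives $\sum_tt\varsigma^2>1$, even for a single pair of facets.

\subsubsection*{Example 2 - Redundant actuators}

Nonlinear feedback is needed, for the reason that also underlies Kashin representations \cite{LV}. Let $f_1,\dots,f_m$ list the vectors of $\{\pm1\}^d$, and consider
\[
p_{t+1}=\varsigma w_t,\qquad r_{t+1}=u_t,\qquad y_{t+1}=p_t-\tfrac1m\textstyle\sum_j(u_t)_jf_j.
\]
Take $T=2$, zero initial state, and the constraints $\|p\|_\infty\le1$, $\|r\|_\infty\le1$, $\|y\|_\infty\le1/d$. Khintchine's inequality gives $\frac1m\sum_j|f_j^\top\xi|\ge\|\xi\|/\sqrt3$ for all $\xi$. Thus every $p$ with $\|p\|\le1/\sqrt3$ is cancelled by an input with $\|u\|_\infty\le1$. It follows that $\Psi\le3d\varsigma^2+d\varsigma^2$, and Corollary~\ref{cor:sym} certifies $(4+o(1))d\varsigma^2$.

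A controller that is linear in the past states has $(u_1)_j=k_j^\top p_1$. Let $l_i^\top$ be the rows of $I-\frac1m\sum_jf_jk_j^\top$. Let $K$ be the bounded set of $w_0$ for which $r_2$ and $y_2$ are admissible. If $M\Ball\subseteq K$ and $G=\varsigma M$, then $\|Gk_j\|\le1$ and $\|Gl_i\|\le1/d$. Taking traces,
\[
d=\tfrac1m\textstyle\sum_jk_j^\top f_j+\sum_il_i^\top e_i\le\frac1m\sum_j\|G^{-1}f_j\|+\frac1d\sum_i\|G^{-1}e_i\|\le2\sqrt{\Tr G^{-2}}.
\]
So $\Gamma(K)\ge d^2\varsigma^2/4$. By Lemma~\ref{lem:jump}, the worst-case risk of every linear controller is at least $(1-o(1))d^2\varsigma^2/4$ as $\varsigma\to0$. This is asymptotically $d/16$ times our bound.

\section{Conclusions}\label{sec:concl}

For linear systems in bounded polytopes, under the small-noise conditions \eqref{eq:small} and \eqref{eq:small2}, the minimax exit probability and exit rate are given to leading order by convex programs over recoverable disturbances. Concave barriers built from these programs attain them. We have not determined the exact constant for i.i.d.\ noise, nor whether the exponential dependence on $d$ is needed for near-optimal certificates. Extending Section~\ref{sec:stat} to stabilizable systems is a further open direction.

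\appendix
\section{Proofs of Section 3}

The programs \eqref{eq:sdp}, \eqref{eq:sdp2} and \eqref{eq:psistar}, and the one defining $\Psi$, attain their minima when feasible. Indeed, the states lie in the compact set $\cS$, the matrices are bounded because $D$ is injective, and the objective tends to infinity as a matrix becomes singular.

\subsection{Proof of Lemma~\ref{lem:step}}

Let $(h,y)$ attain $W(h)$, and let $\pi$ be the probability vector with $\pi_i\propto e^{\kappa y_i}$. Write $r=\|M^{-1}w\|$ and $X=W(h+Dw)-W(h)$. Then $\E r^2\le\psi$.

By scaling, each $w$ has a vector $\eta\in[-\chi r,r]^N$ with $(Dw,\eta)\in\cL$. The candidate $y+\eta$ shows that $X\le r$. The same argument at $h+Dw$, with $-w$ in place of $w$, shows that $X\ge-r$. Hence $\operatorname{Var}X\le\psi$.

Optimality of $y$ gives $\pi^\top\eta'=0$ whenever $(0,\eta')\in\cL$. Therefore $\phi(w)=\pi^\top\eta$ takes the same value for all $\eta$ with $(Dw,\eta)\in\cL$, and $\phi$ is linear. Since $\phi(\pm w)\le r$, we have $|\phi(w)|\le r$.

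Let $f(\theta)=\kappa^{-1}\log\sum_i\pi_ie^{\kappa\theta\eta_i}$, so that $X\le f(1)$, $f(0)=0$ and $f'(0)=\phi(w)$. Under weights proportional to $\pi_ie^{\kappa\theta\eta_i}$, the entries of $\eta$ have mean $f'(\theta)$ and variance $f''(\theta)/\kappa$. By convexity, $-r\le f'(\theta)\le r$ for $\theta\ge0$. Averaging $(r-\eta_i)(\eta_i+\chi r)\ge0$ under these weights gives
\[
f''/\kappa\le(r-f')(f'+\chi r)=r^2-(f')^2+(\chi-1)r(r-f')\le(2\chi-1)r^2.
\]
Thus $X\le\phi(w)+\kappa(2\chi-1)r^2/2$, and so $\E X\le\Delta$.

Finally, put $a=W(h)-c$ and $Y=X-\E X$. Then
\[
(a+X-\Delta)_+^2\le(a+Y)_+^2\le(a_++Y)^2,
\]
and the right-hand side has mean $a_+^2+\operatorname{Var}X$. \done

\subsection{Proof of Lemma~\ref{lem:jump}}

Let $\mathcal Z=\operatorname{conv}\{ww^\top:w\notin K\}+\{Z:Z\succeq0\}$, and suppose that $I/p\notin\mathcal Z$. Separation gives a symmetric $P\ne0$ with $\Tr(PZ)\ge(\Tr P)/p$ on $\mathcal Z$. This forces $P\succeq0$, so we may normalize to $\Tr P=p$. Then $w^\top Pw\ge1$ outside $K$. For every $\theta>0$, the matrix $M=(P+\theta I)^{-1/2}$ therefore satisfies $M\Ball\subseteq K$. Hence $\Gamma(K)\le p+d\theta$ for all $\theta>0$, a contradiction.

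So there is a finitely supported measure $\mu$ of mass $p$ outside $K$ with $\int ww^\top d\mu\preceq I$. Let $\check\mu$ be its image under $w\mapsto-\delta w/(1-\delta)$. The measure
\[
(1-\delta)\mu+\frac{(1-\delta)^2}{\delta}\check\mu
\]
has first moment zero, the same second moment as $\mu$, and mass $p(1-\delta)/\delta<1$. Place the remaining mass at the origin. \done

\subsection{Proof of Theorem~\ref{th:cert}}

Fix $t\ge1$. Let $\cL$ consist of the pairs $(h_t,y)$, where $h_t,\dots,h_T$ is a path and $y_{kj}=-a_j^\top h_k/s_j(\bar x_k)$. Then $V_t(x)=W(x-\bar x_t)$. For $\xi\in\Ball$, constraint \eqref{eq:rec} and convexity give a safe path $z_t,\dots,z_T$ from $\bar x_t+DM_t\xi$. The path $h_k=z_k-\bar x_k$ has $y_{kj}=1-s_j(z_k)/s_j(\bar x_k)$, which lies in $[-\chi,1]$ by \eqref{eq:slack}. So Lemma~\ref{lem:step} applies to $V_t$, with
\[
\Delta=\kappa(2\chi-1)\psi_t/2=\gamma\psi_t/(2v)=c_t-c_{t-1}.
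\]

The tail of an optimal plan in \eqref{eq:V} shows that $\min_uV_{t+1}(Ax+Bu)\le V_t(x)$ for $0\le t<T$. Hence \eqref{eq:filter1} holds, and Lemma~\ref{lem:step} gives
\[
\E\big[(V_{t+1}(x_{t+1})-c_{t+1})_+^2\mid\cF_t\big]\le(V_t(x_t)-c_t)_+^2+\psi_{t+1}.
\]
This is the inequality in part 1. If $t\ge1$ and $x\notin\cS$, then $V_t(x)>1$. Since $c_t\le\gamma$, this gives $b_t(x)<0$.

Using the nominal path as a plan gives $V_0(x_0)\le\kappa^{-1}\log(qT)=c_0$. So $1-b_t(x_t)$ is a nonnegative supermartingale that starts at $(1-\gamma)^{-2}\sum_t\psi_t$ and exceeds one at any exit. Lemma~\ref{lem:ville} proves part 2. \done

\subsection{Proof of Theorem~\ref{th:opt}}

\emph{Part 1.} Fix a controller and let $z$ be its trajectory under zero noise. If $z$ is not safe, zero noise gives $\Pex=1$. Otherwise, the sets $K_t=\{w:z_t+Dw\in\cC_{T-t}\}$ are bounded and contain $0$, and $\sum_{t=1}^T\Gamma(K_t)\ge\Psi$.

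Take $0<p'<p$ and write $p'=\sum_tp_t$ with $0<p_t<\Gamma(K_t)$. Draw the $w_{t-1}$ independently from the laws of Lemma~\ref{lem:jump} for $K_t$, $p_t$ and $\delta=\sqrt{p'}$. If $w_{t-1}\notin K_t$ and all other disturbances vanish, then $x_t=z_t+Dw_{t-1}\notin\cC_{T-t}$, and the state exits by time $T$. These events are disjoint for different $t$, so
\[
\Pex\ge\sum_t(1-\delta)p_t\prod_{k\ne t}(1-p_k/\delta)\ge p'(1-\sqrt{p'})^2.
\]
Let $p'\uparrow p$.

\emph{Part 2.} Let $(z^\star_t,M_t^\star)$ attain $\Psi$, and let $z^\circ$ be a path with margin $\sigma$. Note that $\sigma\le1$, so $\chi\ge1$. Put
\[
\bar x_t=(1-\eps)z_t^\star+\eps z_t^\circ,\qquad M_t=(1-\eps)M_t^\star/\varrho.
\]
Constraint \eqref{eq:rec} holds by convexity, since $z_t^\circ\in\cC_{T-t}$. Constraint \eqref{eq:slack} holds because $s_j(\bar x_t)\ge\eps\sigma\ell$. Hence $v\le\varrho^2\Psi/(1-\eps)^2$. From $2\chi-1\le2/(\eps\sigma)$ and \eqref{eq:small} we get $\gamma\le\eps/(1-\eps)<1$. Therefore $v/(1-\gamma)^2\le\varrho^2\Psi/(1-2\eps)^2$.

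For the final display, \eqref{eq:small} implies $\Psi<1/4$, and it remains true for $\Xi=\Ball$ and $\varrho=1$. \done

\subsection{Proof of Corollary~\ref{cor:sym}}

Each $\cC_k$ is symmetric and convex, so $z+DM\Ball\subseteq\cC_k$ implies $DM\Ball\subseteq\cC_k$. Hence $\Psi$ is attained with $\bar x_t\equiv0$. Since $\ell\le2$, this point satisfies \eqref{eq:slack} with $\chi=1$. Apply Theorem~\ref{th:cert} with $\Xi=\Ball$, and note that \eqref{eq:V} involves neither $D$ nor $M_t$. \done

\subsection{Proof of Proposition~\ref{prop:sharp}}

In both families, the disturbances are independent uniform signs.

\emph{Part 1.} Let $\theta$ be the probability that a sum of $T$ such signs exceeds $T^{2/3}$. The moderate deviation estimate for the binomial law gives $\log(1/\theta)\sim T^{1/3}/2$. Draw $\lceil T/\theta\rceil$ independent uniform vectors $f_j\in\{\pm1\}^T$. A fixed sign vector $\xi$ has $f_j^\top\xi\le T^{2/3}$ for all $j$ with probability at most $e^{-T}$. Since $2^Te^{-T}<1$, the $f_j$ can be chosen so that this happens for no $\xi$.

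Take the delay line of Example~1 with $n=T$, $\varsigma=T^{-2/3}$ and
\[
\cS=\{x:\|x\|_\infty\le1,\ |f_j^\top x|\le1\text{ for all }j\}.
\]
Then $\Psi=T^{-1/3}$ and $\log(qT)\sim T^{1/3}/2$. The state $x_T$ is $\varsigma$ times a sign vector, so it lies outside $\cS$.

\emph{Part 2.} Let $T\ge4$, and consider the scalar states
\[
p_{t+1}=3w_t/T,\qquad y_{t+1}=p_t,\qquad r_{t+1}=u_t,\qquad f_{t+1}=f_t+u_t.
\]
Impose $|p|\le1$, $|f|\le1$, $r\le1$ and $|y|\le r+1/T$. Here $\ell=2T+2$, so the zero path has margin $1/(2T+2)$. A single jump with $|p|\le1$ is recovered by applying $u=1$ once. Hence $\Psi\le T(3/T)^2$. Under sign noise, safety requires $u_0\ge-1/T$ and $u_t\ge2/T$ for $1\le t<T$. But then $f_T\ge(2T-3)/T>1$. \done

\subsection{Proof of Theorem~\ref{th:stat}}

By controllability and $R\ge n$, a return exists from every point, and the minimum in \eqref{eq:design2} is attained by coercivity. The function $V$ is convex and exceeds one outside $\cS$. So $b$ is concave and $\{b\ge0\}\subseteq\cS$.

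Regard the term $qH$ as $qH$ coordinates that are identically zero. Convex combinations of the returns $h^\xi$ then verify the hypothesis of Lemma~\ref{lem:step} for $W(h)=V(\bar x+h)$, with $\Delta=\gamma/(2H)$.

Let $h$ be the optimal return at $x$, so that $Ax+Bu(x)=\bar x+\lambda h_1$. The shifted return $h_1,\dots,h_R,0$ gives
\[
e^{\kappa W(h_1)}\le e^{\kappa V(x)}+q\le(1+1/H)e^{\kappa V(x)}.
\]
Also $W(0)\le\kappa^{-1}\log N$. By convexity,
\[
W(\lambda h_1)\le\lambda V(x)+\frac{1+\log N}{\kappa H}=\lambda V(x)+\frac\gamma{2H},
\]
so \eqref{eq:filter2} holds.

Fix $r\in[0,1)$ and define
\[
c_t=\gamma+(1-\gamma)r\lambda^t,\qquad Z_t=1-\frac{(V(x_t)-c_t)_+^2}{(1-c_t)^2},\qquad \beta_t=\frac{\beta}{(1-r\lambda^t)^2}.
\]
Since $c_{t+1}=\lambda c_t+\gamma/H$ and $c_t\ge\gamma$, inequality \eqref{eq:filter2} gives
\[
V(Ax_t+Bu_t)+\Delta-c_{t+1}\le\lambda(V(x_t)-c_t)_+.
\]
Apply Lemma~\ref{lem:step} with $c=c_{t+1}-\Delta$, and use $c_{t+1}\le c_t$, to obtain
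\[
\E[1-Z_{t+1}\mid\cF_t]\le\lambda^2(1-Z_t)+\beta_{t+1}.
\]
Now $H\psi\le\gamma^2/2$ and $\gamma\le1/2$ imply $\beta\le1/H\le1-\lambda^2$. Therefore
\begin{equation}\label{eq:Z}
\E[Z_{t+1}\mid\cF_t]\ge(1-\beta)Z_t-(\beta_{t+1}-\beta).
\end{equation}
For $r=0$ we have $Z_t=b(x_t)$, which completes part 1.

Let $m_t=\E[(Z_t)_+\mathbf 1\{x_0,\dots,x_t\in\cS\}]$, so that $m_T\le1-\Pex$. Because $Z_{t+1}>0$ implies $x_{t+1}\in\cS$, inequality \eqref{eq:Z} gives $m_{t+1}\ge(1-\beta)m_t-(\beta_{t+1}-\beta)$. The choice $r=0$ yields the first bound of part 2. For $r=\sqrt{1-b(x_0)}$ we have $m_0=1$ and $1-r\ge b(x_0)/2$, and
\[
\sum_{t\ge1}(\beta_t-\beta)\le\sum_{t\ge1}\frac{2\beta\lambda^t}{(1-r)^2}\le\frac{8H\beta}{b(x_0)^2}.
\]
This yields the second bound. \done

\subsection{Proof of Lemma~\ref{lem:glue}}

By controllability, there are $n$-step paths to and from the origin that depend linearly on their other endpoint. So for some integer $J$, every point of $\cS/J$ is joined to and from the origin by safe $n$-step paths.

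Let $\tau=Jn$ and let $z$ be a safe path with $\tau$ steps. Split $z/2$ into $J$ copies of $z/(2J)$. For $i=0,\dots,J-1$, steer copy $i$ to the origin during $[in,(i+1)n]$ within $\cS/2$, and keep it there. At each time, the untouched copies sum to a point of $\cS/2$ and at most one copy is in transit. The sum is thus a safe path from $z_0/2$ to $0$. Bringing the copies out of the origin one at a time gives the path from $0$ to $z_\tau/2$.

For the second claim we use induction on $k$; the case $k=1$ is the definition. Let $\eps=2^{-k}$, and let $z'$ be a safe $\tau$-step path from $z_0/2$ to $0$. Then $(1-2\eps)z+2\eps z'$ is a safe path from $(1-\eps)z_0$ to $(1-2\eps)z_\tau$. Continue with the case $k-1$. The other direction follows by applying the same construction to the last $\tau$ steps. \done

\subsection{Proof of Theorem~\ref{th:rate}}

Put $L=R/2$. Lemma~\ref{lem:glue} gives $(1-\eps)\cC_L\subseteq\cC$. Also $\lambda^R\ge1-R/H=1-\eps$.

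\emph{Part 1.} The slack constraint in \eqref{eq:sdp2} reads $s_j(\bar x)\ge\eps$. Let $\bar x$ be any equilibrium satisfying it, so that $\bar x/(1-\eps)$ is an equilibrium in $\cS$. For $c\in\cC$, Lemma~\ref{lem:glue} gives a safe path $z$ with $R$ steps from $(1-\eps)c$ through $0$ to $\bar x$. Then
\begin{equation}\label{eq:ret}
h_k=(1-\eps)\lambda^{-k}(z_k-\bar x)
\end{equation}
is a return. It satisfies $\bar x+h_k\in\cS$, because $(1-\eps)\lambda^{-k}\le1$.

Let $(x^\star,M^\star)$ solve \eqref{eq:psistar}. Apply \eqref{eq:ret} with $\bar x=(1-\eps)x^\star$ and $c=x^\star+DM^\star\xi/\varrho$, for $\xi\in\Xi$. This shows that $M=(1-\eps)^2M^\star/\varrho$ is feasible. Every solution therefore has
\[
\psi\le\varrho^2(1-\eps)^{-4}\psi^\star\le2\varrho^2\psi^\star.
\]
Since $2\chi-1\le2\ell/\eps$ and $1+\log N\le\log(4qH)$, condition \eqref{eq:small2} gives $\gamma\le\eps$. The bound on $\beta$ follows.

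Now let $\bar x$ belong to a solution, let $c\in\cC$, and multiply the return \eqref{eq:ret} by $1-\eps$. At the point $x=\bar x+(1-\eps)^2((1-\eps)c-\bar x)$, this return gives
\[
V(x)\le1-\eps+\kappa^{-1}\log N\le1-\eps/2.
\]
Hence $b(x)\ge\eps/2$. As $c$ varies, these points form a translate of $(1-\eps)^3\cC$.

\emph{An averaging estimate.} Let $z_0,\dots,z_T$ be a safe path with $T\ge H$. Put $\mathcal J=\{L,\dots,T-L-1\}$ and $\theta=|\mathcal J|/T\ge1-\eps$. The states $z_t$ with $t\in\mathcal J$ lie in $\cC_L$, and so does their mean $\hat z$. We claim that, for $M\succ0$,
\begin{equation}\label{eq:avg}
\hat z+DM\Ball\subseteq\cC_L\quad\Longrightarrow\quad\Tr M^{-2}\ge(1-\eps)^4\psi^\star.
\end{equation}
By Lemma~\ref{lem:glue}, there is a safe path with $T$ steps from $0$ to $0$ that equals $(1-\eps)z_t$ for $L\le t\le T-L$. All its states lie in $\cC$. Since the path is closed, the mean of its first $T$ states is an equilibrium. This mean has the form $\bar x=\theta(1-\eps)\hat z+(1-\theta)c$ with $c\in\cC$. The premise of \eqref{eq:avg} gives
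\[
\bar x+\theta(1-\eps)DM\Ball\subseteq\theta(1-\eps)\cC_L+(1-\theta)\cC\subseteq\cC,
\]
and the claim follows from \eqref{eq:psistar}.

\emph{Part 2.} Let $x\in\cS$, and let $(z_t,M_t)$ be feasible for $\Psi(H,x)$. The mean of the $M_t$ over $\mathcal J$ satisfies the premise of \eqref{eq:avg} with $T=H$. Convexity of $\Tr M^{-2}$ then gives
\[
\Psi(H,x)\ge p:=(1-\eps)^5H\psi^\star,
\]
and $p\le\eps^2$ by \eqref{eq:small2}.

Fix a controller and divide time into blocks of $H$ steps. Given a safe history at the start of a block, the continuation of the controller is again a causal controller. The function $p(1-\sqrt p)^2$ increases on $[0,1/4]$. So for any $p'<(1-\eps)^2p$, part 1 of Theorem~\ref{th:opt} supplies disturbances that force an exit during the block with conditional probability at least $p'$. Only finitely many histories occur, and these choices define a process satisfying Assumption~\ref{ass:noise}. Its survival probability is at most $\exp(-p'\lfloor T/H\rfloor)$. Let $p'\uparrow(1-\eps)^2p$, and use $H\lfloor T/H\rfloor\ge T-H$.

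\emph{Part 3.} Let $z$ be the trajectory of the controller under zero noise, which we may assume to be safe. Put $K=\{w:\hat z+\frac23Dw\in\cC_L\}$. By \eqref{eq:avg}, $\Gamma(K)\ge\frac49(1-\eps)^4\psi^\star$. Take a positive $p$ below this number, and draw all disturbances independently from the law of Lemma~\ref{lem:jump} with $\delta=\eps$.

Fix $w\notin K$, and let $f$ be the fraction of $t\in\mathcal J$ with $z_t+Dw\in\cC_L$. Averaging over $\mathcal J$ gives $\hat z+fDw\in\cC_L$. Since $\hat z\in\cC_L$ and $w\notin K$, convexity forces $f<2/3$. So for at least $|\mathcal J|/3$ times $t$, the state exits if $w_{t-1}=w$ and all other disturbances vanish. The other disturbances vanish with probability at least $1-Tp/\eps\ge1-\eps$. Summing over these disjoint events,
\[
\Pex\ge\tfrac13|\mathcal J|\,(1-\eps)^2p\ge\tfrac13(1-\eps)^3\,Tp.
\]
Let $p\uparrow\frac49(1-\eps)^4\psi^\star$. \done

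\end{document}
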